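\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\bW}{{\boldsymbol{\cal W}}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\begin{center}
{\Large\bf Spectral Norms of Matricizations on the Euclidean Sphere}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We ask which spectral norms the matricizations of a tensor of unit Euclidean norm can have. The answer is known when all modes have the same size, and the case of unequal sizes has been open. We solve the problem for all tensors of order three, by a list of linear inequalities which is produced by two recursions on the sizes. For tensors of any order, we show that upper bounds on all the spectra, in the sense of majorization, are subject to at most one linear inequality. When this inequality is present, we classify the extremal tensors. Formulas for the Euclidean radius of an intersection of spectral balls and for the largest total entropy of the spectra follow.
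\end{abstract}

\section{Introduction}

Most methods for low rank tensors work with the singular values of several matricizations at once. These cannot be chosen independently, and Hackbusch and Uschmajew \cite{HU} raised the problem of describing how they are related. In physics, this is the quantum marginal problem for pure states. The squared singular values fill a polytope, whose inequalities can be found in principle by Schubert calculus or by a search over weights \cite{Klyachko,VW}. Explicit lists are available only in special cases. Membership is in NP and coNP \cite{BCMW} and can be tested approximately \cite{BFGOWW}.

Two explicit results are closest to ours. Domanov, Stegeman and De Lathauwer \cite{DSD} studied the largest singular values, that is, the spectral norms. They determined the feasible values for cubical tensors. For unequal sizes, a gap remains between their necessary and their sufficient conditions, already at order three. Bryan, Reichstein and Van Raamsdonk \cite{BRV} determined the sizes for which all the spectra can be uniform. Their theorem does not say how flat the spectra can be for the remaining sizes.

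Our starting point is the observation behind the convex relaxation of Romera-Paredes and Pontil \cite{RP}: the matricizations have different spectral norms but share one Euclidean norm, so they should be compared on a Euclidean ball. Those authors place the intersection of the spectral unit balls inside such a ball. They reach its boundary by choosing a singular value decomposition for the matricization along the largest mode. We consider spectral balls of arbitrary radii, and we also choose singular vectors, but recursively. This determines the flattest spectra at every order (Proposition \ref{prop:major}). A second recursion finds how large one spectral norm can be when two others are small, and closes the gap in \cite{DSD} for all tensors of order three (Proposition \ref{prop:main}).

Section \ref{sec:pre} fixes the notation and recalls two known theorems. Section \ref{sec:flat} treats the flattest spectra and Section \ref{sec:three} the spectral norms at order three. Section \ref{sec:ex} contains examples, and Section \ref{sec:con} states what remains open.

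\section{Preliminaries}
\label{sec:pre}

A tensor $\bW\in\C^{p_1\times\cdots\times p_N}$ has \emph{format} $(p_1,\dots,p_N)$. Its mode-$n$ matricization $W_{(n)}$ has $p_n$ rows and $J_n=\prod_{m\ne n}p_m$ columns. We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_\infty$ for the spectral norm. The $n$-th \emph{spectrum} $w^n$ of $\bW$ lists the eigenvalues of $W_{(n)}W_{(n)}^*$ in nonincreasing order. Its sum is $\|\bW\|_2^2$ for every $n$. For nonincreasing probability vectors, $w\prec y$ means that $w_1+\dots+w_r\le y_1+\dots+y_r$ for all $r$. The problem of \cite{DSD} is to describe
$$
{\cal S}=\left\{\left(\|W_{(1)}\|_\infty^2,\dots,\|W_{(N)}\|_\infty^2\right):\|\bW\|_2=1\right\}.
$$

The tuples $(w^1,\dots,w^N)$ of unit tensors form a convex polytope \cite{Kirwan}, so ${\cal S}$ is compact and convex. Real tensors give the same polytope \cite{OS}. Hence our descriptions of spectra and spectral norms also hold over $\R$.

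Let $n$ be a largest mode. If $J_n/2<p_n<J_n$, we \emph{reduce} the format by replacing $p_n$ with $J_n-p_n$. This is the castling transform of Sato and Kimura \cite{SK}. It decreases $p_1+\dots+p_N$, so after finitely many reductions none is possible. We call the original format \emph{skew} if the largest mode of the final one satisfies $p_n>J_n$, and \emph{flat} otherwise. By \cite{BRV}, a unit tensor whose spectra are all uniform exists if and only if the format is flat.

For a Laurent polynomial $f$, we denote by $f[k]$ the coefficient of $z^k$ and put $f^\vee(z)=f(1/z)$. Inequalities between polynomials are meant coefficientwise.

\section{The Flattest Spectra}
\label{sec:flat}

In this section, we find all tuples which majorize the spectra of some unit tensor. In a flat format every tuple does, so we fix a skew format.

Read its chain of reductions backwards, calling the final format stage $0$. Let $n_j$ be the largest mode at stage $j$. Then $n_j\neq n_{j-1}$, because at stage $j-1$ we have $p_n<J_n/2$ for $n=n_j$ and $p_n>J_n/2$ for $n=n_{j-1}$. We attach a polynomial to each mode. At stage $0$, let $d=J_{n_0}$, $e=p_{n_0}-d$ and
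$$
f_{n_0}=d+ez,\qquad f_m=p_m\quad(m\ne n_0).
$$
At stage $j\ge1$, write $n=n_j$, mark the objects of stage $j-1$ with a tilde, and define
\begin{equation}
g=\prod_{m\ne n}\tilde f_m,\qquad f_n=g-\tilde f_n^\vee,\qquad f_m=\tilde f_m^\vee\quad(m\ne n).
\label{eq:rec}
\end{equation}
Put $\mu_m=f_m'(1)/p_m$. For $j\ge1$, let $\tau$ be the largest exponent of $g$ and let
$$
\delta=2f_n-g,\qquad F_m=\prod_{l\ne m,n}f_l,\qquad \gamma=\frac{g'(1)}{J_n}=-\sum_{m\ne n}\mu_m,\qquad \nu=\frac{de}{J_n}.
$$
The following facts are proved in Appendix \ref{app:poly}.

\begin{lemma}
\label{lem:poly}
At every stage, each $f_m$ has nonnegative integer coefficients, its support is an interval, and $f_m(1)=p_m$. Also $\sum_m\mu_m=de/(p_1\cdots p_N)>0$. At every stage $j\ge1$:
\begin{itemize}
\item[(a)] $0\le\delta\le f_n\le g$, and $\delta$, $f_n$, $g$ have the same support;
\item[(b)] $F_mF_m^\vee\ge4$ for every $m\ne n$;
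\item[(c)] $\sum_k(k-\gamma)\delta[k]=2\nu$ and $(\tau-\gamma)\delta[\tau]\ge4\nu$.
\end{itemize}
\end{lemma}

Give the indices of mode $m$ integer \emph{levels} $\lambda^m_1\le\dots\le\lambda^m_{p_m}$, level $k$ being used $f_m[k]$ times. The level of an entry is the sum of the levels of its indices. A tensor is \emph{graded} if its nonzero entries have level $0$. For $m\ne n$, we identify the indices at stages $j$ and $j-1$ in reverse order, so that levels change sign. Let $E_k\subseteq\C^{J_n}$ be spanned by the coordinates whose $N-1$ levels at stage $j$ add up to $-k$. Then $\dim E_k=g[k]$.

\begin{lemma}
\label{lem:flag}
After unitary changes of basis in its modes, any tensor vanishes at all entries of positive level.
\end{lemma}

\begin{proof}
At stage $0$, the matrix $W_{(n_0)}$ has rank at most $d$, so its last $e$ rows can be made zero.

At stage $j\ge1$, choose a subspace $U\subseteq\C^{J_n}$ of dimension $p_n$ containing the rows of $W_{(n)}$. A basis of $U^\perp$ forms the mode-$n$ rows of a tensor of stage $j-1$. Apply the induction hypothesis to that tensor, and make the same changes of basis in the modes $m\ne n$ of $\bW$. A row of level $i$ of the smaller tensor now lies in $E_{\le-i}$. Therefore the projection of $U^\perp$ on $E_{\ge k}$ has dimension at most $\sum_{l\ge k}\tilde f_n^\vee[l]$. The orthogonal complement of this projection in $E_{\ge k}$ is $U\cap E_{\ge k}$, so
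$$
\dim(U\cap E_{\ge k})\ge\sum_{l\ge k}f_n[l].
$$
The preimages of these nested spaces under $W_{(n)}^\top:\C^{p_n}\to U$ satisfy the same bounds. In an orthonormal basis adapted to the preimages, every row of level $k$ lies in $E_{\ge k}$, as required.
\end{proof}

We next construct tensors with given spectra. A \emph{profile} is a tuple of functions $a_m:\Z\to\R$, with no condition on their signs. It is \emph{balanced} if, for some $t>0$,
\begin{equation}
\sum_kf_m[k]a_m(k)=t\quad\text{for all }m,\qquad\sum_m\sum_kkf_m[k]a_m(k)=0.
\label{eq:bal}
\end{equation}
The first condition expresses the invariance of the Euclidean norm. At stage $j\ge1$, define for $m\neq n$
$$
T_m(i)=\sum_uF_m[u]\,a_n(-i-u).
$$
The profile is \emph{admissible} if $a_n$ and all the functions $a_m-T_m/2$ are nonincreasing. This holds whenever $a_1,\dots,a_N$ are nonincreasing, since $T_m$ is then nondecreasing. At stage $0$ every profile is called admissible.

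\begin{lemma}
\label{lem:build}
For every balanced admissible profile there is a graded tensor with
$$
W_{(m)}W_{(m)}^*={\rm diag}\left(a_m(\lambda^m_1),\dots,a_m(\lambda^m_{p_m})\right)\quad\text{for all }m.
$$
It is unique up to unitary changes of basis which preserve levels.
\end{lemma}

\begin{proof}
At stage $0$, \eqref{eq:bal} gives $a_{n_0}(1)=0$, $a_{n_0}(0)=t/d$ and $a_m(0)=t/p_m$ for $m\ne n_0$. The solutions are the tensors for which $W_{(n_0)}$ is $\sqrt{t/d}$ times a unitary matrix, followed by $e$ zero rows.

Let $j\ge1$. Since $g^\vee=f_mF_m$, we have
\begin{equation}
\sum_if_m[i]T_m(i)=\sum_kg[k]a_n(k),\quad
\sum_{m\ne n}\sum_iif_m[i]T_m(i)=-\sum_kkg[k]a_n(k).
\label{eq:T}
\end{equation}

\emph{Step 1: $a_n$ is positive on the support of $g$.} By Chebyshev's sum inequality,
$$
\sum_if_m[i](i-\mu_m)\left(a_m(i)-T_m(i)/2\right)\le0.
$$
Summing over $m\ne n$ and using \eqref{eq:bal} and \eqref{eq:T}, we get $\sum_k(k-\gamma)\delta[k]a_n(k)\ge0$. Put $c=a_n(\lfloor\gamma\rfloor)$. Then $(k-\gamma)(a_n(k)-c)\le0$ for every $k$, so Lemma \ref{lem:poly}(c) gives
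$$
\sum_k|k-\gamma|\,\delta[k]\,|a_n(k)-c|\le2\nu c.
$$
Thus $c\ge0$. If $c=0$, then $a_n$ vanishes on the support of $\delta$, contradicting $t>0$. Keeping only the term $k=\tau$, we find $4\nu(c-a_n(\tau))\le2\nu c$. Hence $a_n(\tau)\ge c/2>0$, and the claim follows by monotonicity.

\emph{Step 2: a profile for stage $j-1$.} Define
$$
\tilde a_n(k)=a_n(-k),\qquad \tilde a_m(i)=T_m(-i)-a_m(-i)\quad(m\ne n).
$$
By \eqref{eq:T}, every mode has total $\sum_k(g-f_n)[k]a_n(k)$, which is positive by Step 1. The same identities show that the double sum in \eqref{eq:bal} is unchanged. So $\tilde a$ is balanced.

Suppose that $j\ge2$. For $l\ne n$, the function $b_l(i)=\tilde a_l(i)-T_l(-i)/2$ is nonincreasing, by admissibility of $a$. Hence $\tilde a_l$ is nonincreasing too. As $m=n_{j-1}$ differs from $n$, this gives every admissibility condition for $\tilde a$ except the one for mode $n$. For that mode, $\tilde T_n(k)=\sum_uF_m[u]\tilde a_m(u-k)$, and so
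$$
\tilde a_n(k)-\tfrac12\tilde T_n(k)=-\sum_u\left(\tfrac14F_mF_m^\vee-1\right)[u]\,a_n(u-k)-\tfrac12\sum_uF_m[u]\,b_m(u-k).
$$
This is nonincreasing in $k$ by Lemma \ref{lem:poly}(b). Thus $\tilde a$ is admissible.

\emph{Step 3: the singular vectors.} Let $\tilde\bW$ be given by induction. Its mode-$n$ rows of level $-k$ are orthogonal vectors in $E_k$ of squared length $a_n(k)$. Complete them to an orthogonal basis of $E_k$ with $f_n[k]$ vectors of the same length. We take the new vectors as the rows of level $k$ of $W_{(n)}$. The tensor $\bW$ is graded and has the required matrix in mode $n$.

The sum of $vv^*$ over the rows $v$ of both tensors is $\bigoplus_ka_n(k)I_{E_k}$. Taking a partial trace, we see that $W_{(m)}W_{(m)}^*+\tilde W_{(m)}\tilde W_{(m)}^*$ is diagonal, with entry $T_m(i)$ at level $i$. Subtracting $\tilde a_m(-i)$ leaves $a_m(i)$, which proves existence.

Conversely, the same completion turns any solution for $a$ into a solution for $\tilde a$. Given two solutions for $a$, induction lets us change bases in the modes $m\ne n$ so that their completions span the same subspace of each $E_k$. Their rows of level $k$ are then orthogonal bases of one subspace, with equal lengths. They therefore differ by a unitary matrix.
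\end{proof}

Let $R_n=\{r:\lambda^n_r<\lambda^n_{r+1}\}$ and $L=\sum_n\lambda^n_{p_n}$. Let ${\cal F}$ be the set of tuples of nonincreasing real vectors $y^n$, each of sum one and constant on levels, such that $\sum_n\lb\lambda^n,y^n\rb=0$. We can now state the result of this section.

\begin{proposition}
\label{prop:major}
In a skew format, let $y^n\in\R^{p_n}$ be nonincreasing probability vectors. A unit tensor with $w^n\prec y^n$ for all $n$ exists if and only if
\begin{equation}
\sum_{n=1}^N\sum_{r\in R_n}(y^n_1+\dots+y^n_r)\ge L.
\label{eq:one}
\end{equation}
The set of tuples of spectra which are minimal for $\prec$ is ${\cal F}$. It is a simplex with one vertex for each pair $(n,r)$ with $r\in R_n$. Each of its points belongs to exactly one tensor, up to unitary changes of basis.
\end{proposition}

\begin{proof}
The levels increase in unit steps, so \eqref{eq:one} says that $\sum_n\lb\lambda^n,y^n\rb\le0$. In the bases of Lemma \ref{lem:flag}, Ky Fan's inequality gives
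\begin{equation}
\sum_n\lb\lambda^n,w^n\rb\le\sum_n\sum_i\lambda^n_i\left(W_{(n)}W_{(n)}^*\right)_{ii}\le0,
\label{eq:ky}
\end{equation}
since the middle term is the sum of the squared moduli of the entries, weighted by level. Thus the spectra satisfy \eqref{eq:one}, and so does any tuple majorizing them.

Every point of ${\cal F}$, extended by constants beyond the extreme levels, is a balanced nonincreasing profile. By Lemma \ref{lem:build}, it is the tuple of spectra of a unit tensor. Now let $y$ satisfy \eqref{eq:one}. Averaging each $y^n$ within levels does not change $\sum_n\lb\lambda^n,y^n\rb$. The uniform tuple gives this sum the positive value $\sum_n\mu_n$. Hence a convex combination of the averaged tuple and the uniform one lies in ${\cal F}$, and it is majorized by $y$. This proves sufficiency, and shows that all minimal tuples lie in ${\cal F}$.

Suppose that spectra $w$ are majorized by $y\in{\cal F}$. By \eqref{eq:one}, the partial sums of $w^n$ and $y^n$ agree on $R_n$. Between consecutive points of $R_n\cup\{0,p_n\}$, the former are concave and the latter are linear. So $w=y$, and $y$ is minimal. Moreover, both inequalities in \eqref{eq:ky} are then equalities. The second makes the tensor graded, so $W_{(n)}W_{(n)}^*$ is block diagonal by levels. The first forces the blocks to contain the eigenvalues in order, so they are scalar. Uniqueness now follows from Lemma \ref{lem:build}.

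Finally, a point of ${\cal F}$ is determined by its jumps $y^n_r-y^n_{r+1}\ge0$, $r\in R_n$. They are subject to one linear equation, whose coefficients and right hand side are positive. Hence ${\cal F}$ is a simplex.
\end{proof}

It follows that minimizing a Schur-convex function of the spectra is a problem with one linear constraint. We record two instances. Let $\kappa_n=\sum_{r\in R_n}r$ and let $H$ denote the Shannon entropy.

\begin{proposition}
\label{prop:radius}
In a skew format, for all positive $s_n$ and $\theta_n$,
\begin{align*}
\max\left\{\|\bW\|_2^2:\|W_{(n)}\|_\infty^2\le s_n~\forall n\right\}&=\min\Big\{p_1s_1,\dots,p_Ns_N,\frac1L\sum_n\kappa_ns_n\Big\},\\
\max_{\|\bW\|_2=1}\sum_n\theta_nH(w^n)&=\inf_{\beta\ge0}\sum_n\theta_n\log f_n\big(\exp(-\beta/\theta_n)\big).
\end{align*}
In a flat format the values are $\min_np_ns_n$ and $\sum_n\theta_n\log p_n$.
\end{proposition}

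\begin{proof}
The flat case is attained by uniform spectra. In the skew case, note that $L=\sum_n(\mu_n+\kappa_n/p_n)>0$. Any feasible $t=\|\bW\|_2^2$ satisfies $t\le p_ns_n$ and, by \eqref{eq:one}, $Lt\le\sum_n\kappa_ns_n$.

Conversely, let $t>0$ satisfy these bounds. If $rs_n\le t$ for all $n$ and $r\in R_n$, apply Proposition \ref{prop:major} to the vectors with partial sums $\min\{1,rs_n/t\}$. Otherwise take a vertex $(n,r)$ of ${\cal F}$ with $rs_n>t$. Its $n$-th spectrum begins with $r$ equal entries, which are at most $1/r<s_n/t$, and its other spectra are uniform. In both cases, multiply the tensor by $\sqrt t$.

Since $H$ is Schur-concave, the second maximum may be taken over probability vectors with $\sum_n\lb\lambda^n,y^n\rb\le0$. Their ordering can be ignored, because sorting does not increase this sum. The formula follows from the minimax theorem and the identity $\max_y\{\theta H(y)-\beta\lb\lambda,y\rb\}=\theta\log\sum_i\exp(-\beta\lambda_i/\theta)$.
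\end{proof}

The first formula gives the smallest ball on which the relaxation of \cite{RP} can be built for unequal spectral bounds. It is also the largest weighted $G$-stable rank \cite{Derksen} in the format. The second gives the largest value of each quantum functional \cite{CVZ} with positive weights on the single modes.

\section{Prescribing the Spectral Norms}
\label{sec:three}

From now on $N=3$ and all sizes are at least $2$. Proposition \ref{prop:radius} tells us how small the spectral norms can be. In this section, we find how large one of them can be when the other two are bounded, and then describe ${\cal S}$.

\subsection{One Large Norm and Two Small Ones}

Choose a mode, of size $h$, and let $p\le q$ be the other two sizes. Slicing along this mode turns a tensor into matrices $M_1,\dots,M_h\in\C^{p\times q}$. We write $s,x,y$ for the coordinates of ${\cal S}$ belonging to the modes of sizes $h,p,q$. Thus $x$ and $y$ are the largest eigenvalues of
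$$
P=\sum_kM_kM_k^*\qquad\text{and}\qquad Q=\sum_kM_k^*M_k.
$$
Also $\|M_1\|_2^2\le s$, with equality in a suitable orthonormal basis. Algorithm \ref{alg:1} produces the inequalities we need. It runs the subtractive Euclidean algorithm on $(q-p,p)$, so it makes at most $q$ passes.

\begin{algorithm}[t]
\caption{Inequalities for one mode}
\label{alg:1}
\begin{algorithmic}
\STATE \textbf{Input}: $h$ and $p\le q$.
\STATE \textbf{Initialization}: $X=(c_X,r_X)=(1,0)$, $Y=(c_Y,r_Y)=(1,1)$, $\alpha=q-p$, $\beta=p$.
\WHILE{$\alpha>0$ and $\beta>0$}
\STATE $\chi\leftarrow(h-1+z^{-1})c_Xr_Y^\vee-z^{-1}(c_Xc_Y^\vee+r_Xr_Y^\vee)$
\STATE If $\chi=0$, output $1\le\alpha r_X(1)x+\beta c_Y(1)y$ and stop.
\STATE $\ell\leftarrow$ the lowest exponent of $\chi$
\STATE $(c,r)\leftarrow\alpha X+\beta z^{\ell+1}Y$
\STATE Output $s+\ell\le\big((\ell+1)p-r'(1)\big)x+c'(1)y$.
\STATE $Z\leftarrow X+z^{\ell+1}Y$
\STATE If $\beta\ge\alpha$, set $X\leftarrow Z$, $\beta\leftarrow\beta-\alpha$. Otherwise set $Y\leftarrow z^{-\ell-1}Z$, $\alpha\leftarrow\alpha-\beta$.
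\ENDWHILE
\end{algorithmic}
\end{algorithm}

To analyze it, call an $h$-tuple of matrices of a common size a \emph{module}. A submodule is a subspace of the domain together with a subspace of the codomain into which all the matrices map it. The \emph{slope} is the dimension of the domain divided by that of the codomain. A module is \emph{stable} if its proper nonzero submodules have smaller slope. A nonzero homomorphism between stable modules cannot decrease the slope, and it is an isomorphism if the slopes agree.

Suppose that rows and columns carry integer levels. The position with row level $u$ and column level $v$ has \emph{slack} $v-u$ in the first matrix and $v+1-u$ in the others. A module is \emph{graded} if its nonzero entries have slack $0$. Its level polynomials $(c,r)$ count the columns and rows at each level. We write $z^kA$ for the module $A$ with all levels raised by $k$. For graded modules $A$ and $B$, consider the linear map
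$$
D_{A,B}(\varphi,\psi)=(\psi A_k-B_k\varphi)_{k=1}^h,
$$
whose kernel consists of the homomorphisms from $A$ to $B$. It preserves slack, if an entry of $\varphi$ or $\psi$ leading from level $v$ to level $v'$ is given slack $v-v'$. Call $(A,B)$ \emph{good} if $D_{A,B}$ is onto in every negative slack.

\begin{lemma}
\label{lem:valid}
The pairs $X,Y,Z$ in Algorithm \ref{alg:1} are the level polynomials of stable graded modules, denoted by the same letters. The module $Z$ is block triangular with diagonal blocks $z^{\ell+1}Y$ and $X$. Every output inequality holds on ${\cal S}$.
\end{lemma}

\begin{proof}
Start with the module $X$ having one column and no rows, and the $1\times1$ module $Y=(1,0,\dots,0)$. Let $\ell_0$ be the value of $\ell$ in the previous pass, with $\ell_0=0$ initially. We maintain three properties.
\begin{itemize}
\item[(i)] $X$ and $Y$ are stable, $X$ has the larger slope, and their dimension vectors form a basis of $\Z^2$.
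\item[(ii)] All four ordered pairs formed from $X$ and $z^{\ell_0+1}Y$ are good.
\item[(iii)] In $X$ and $z^{\ell_0+1}Y$, column levels are at least $0$ and row levels are at most $\ell_0+1$.
\end{itemize}
Initially the only position of negative slack is in the first matrix for the pair $(X,zY)$, and it is reached by $\varphi$. So the properties hold.

By (i), $D_{X,z^{k+1}Y}$ is injective for every $k$. Counting dimensions, its cokernel has generating function $z^{-k}\chi$ with respect to slack. Suppose $\chi\ne0$. Then (ii) gives $\ell\ge\ell_0$. Properties (ii) and (iii) remain true with $\ell$ in place of $\ell_0$. Indeed, $(X,z^{\ell+1}Y)$ is good by the choice of $\ell$, the slacks for the opposite pair only increase, and the other two pairs are unaffected.

Choose a tuple $B$ of slack $0$ outside the image of $D_{X,z^{\ell+1}Y}$ and put
$$
Z_k=\begin{pmatrix}Y_k&B_k\\0&X_k\end{pmatrix}.
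$$
This graded extension does not split, so it is stable by Lemma \ref{lem:farey} in Appendix \ref{app:mod}. The maps $D$ involving $Z$ are block triangular, and their diagonal blocks belong to good pairs. Hence the updated modules satisfy (i)--(iii).

It remains to prove the inequalities. The module $A=X^{\oplus\alpha}\oplus(z^{\ell+1}Y)^{\oplus\beta}$ has size $p\times q$, and $(A,A)$ is good. Let $V$ be the space of tuples vanishing at all positions of negative slack. The map $(G_1,G_2,M)\mapsto G_1MG_2$ on ${\rm GL}_p\times{\rm GL}_q\times V$ has surjective differential at $(I,I,A)$, so its image is dense. The space $V$ is preserved by changes of basis which do not raise levels. By the QR decomposition, unitary $G_1,G_2$ therefore give the same image, which is thus closed. So every tuple lies in $V$ after unitary changes of basis.

For a unit tensor in $V$, give each entry the weight $(\ell+1-u)+v$. On nonzero entries, this is at least $\ell+1$ in $M_1$ and at least $\ell$ elsewhere. By (iii),
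\begin{equation}
\|M_1\|_2^2+\ell\le x\sum_{\rm rows}(\ell+1-u)+y\sum_{\rm columns}v,
\label{eq:cover}
\end{equation}
which is the output inequality. If $\chi=0$, the argument applies to every $\ell\ge\ell_0$. Dividing by $\ell$ and letting $\ell\to\infty$ gives the output in that case.
\end{proof}

\begin{lemma}
\label{lem:sharp}
Let $s\le1$, $x\ge1/p$ and $y\ge1/q$ satisfy all the output inequalities. Then there is a unit tensor with $P\preceq xI$, $Q\preceq yI$ and $\|M_1\|_2^2\ge s$.
\end{lemma}

\begin{proof}
If $y\ge1/p$, take $M_1=(I_p~0)/\sqrt p$ and the other slices zero. So assume $y<1/p\le x$, which implies $p<q$.

Consider a graded module whose column levels are at least $0$ and whose row levels are at most $\ell+1$. A \emph{scaling} of it is a limit of tuples obtained by invertible changes of basis which preserve levels. The matrices $P$ and $Q$ of a scaling are block diagonal by levels. Call the scaling \emph{tight} if
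$$
P\preceq xI,\quad Q\preceq yI,\quad P=xI\text{ on levels}\le\ell,\quad Q=yI\text{ on levels}\ge1.
$$
A tight scaling is \emph{row-full} if $P=xI$ and \emph{column-full} if $Q=yI$. For a tight scaling of squared norm $t$, the computation in \eqref{eq:cover} gives
\begin{equation}
\|M_1\|_2^2+\ell t=x\sum_{\rm rows}(\ell+1-u)+y\sum_{\rm columns}v.
\label{eq:line}
\end{equation}

Suppose that at the start of a pass $X$ has a row-full scaling and $z^{\ell_0+1}Y$ has a column-full one. This is true initially, and the resulting scaling of $A$ has $t=py<1$. If $\chi=0$, then $t=\alpha r_X(1)x+\beta c_Y(1)y\ge1$ and we stop.

Otherwise both scalings remain tight when $\ell_0$ is replaced by $\ell$. Their direct sum is a scaling of $Z$, because the block $B$ can be scaled to zero. By Lemma \ref{lem:scale} in Appendix \ref{app:mod}, $Z$ has a row-full or a column-full scaling. In $A$, replace $\min\{\alpha,\beta\}$ copies of $X\oplus z^{\ell+1}Y$ by this scaling. The tuples before and after the replacement satisfy the same equation \eqref{eq:line}. If the new summands are all row-full or all column-full, then $t=px\ge1$ or $t=qy\ge1$, and we stop. If not, both multiplicities are positive and our supposition holds for the next pass.

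Consequently, in some pass the values of $t$ before and after the replacement enclose $1$. The cone $\{(t,t\sigma):t\ge0,~\sigma\in{\cal S}\}$ is convex, so we may interpolate between the two tuples. We obtain a unit tensor which obeys the bounds $x$ and $y$, and whose remaining squared spectral norm is at least the right hand side of \eqref{eq:line} minus $\ell$. By the inequality output in that pass, this is at least $s$.
\end{proof}

\subsection{The Complete Description}

The preceding results combine to solve the problem of \cite{DSD} at order three.

\begin{proposition}
\label{prop:main}
Let $p_1,p_2,p_3\ge2$. A vector $(s_1,s_2,s_3)$ belongs to ${\cal S}$ if and only if:
\begin{itemize}
\item[(a)] $1/p_n\le s_n\le1$, $s_k\le p_ls_n$ and $s_k+s_l\le1+s_n$ whenever $\{k,l,n\}=\{1,2,3\}$;
\item[(b)] $\kappa_1s_1+\kappa_2s_2+\kappa_3s_3\ge L$, if the format is skew;
\item[(c)] the output of Algorithm \ref{alg:1} holds for each of the three modes.
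\end{itemize}
\end{proposition}

\begin{proof}
Conditions (b) and (c) are necessary by Proposition \ref{prop:radius} and Lemma \ref{lem:valid}. For (a), whose last inequality appears in \cite{DSD}, use bases of singular vectors. The first slice in mode $k$ has squared norm $s_k$. It consists of $p_l$ mode-$n$ fibers, each of squared norm at most $s_n$, and it meets the first slice in mode $l$ in one such fiber.

Now let $s$ satisfy (a)--(c). It suffices to find, for every $K\subseteq\{1,2,3\}$, a point $s'\in{\cal S}$ with $s'_n\le s_n$ for $n\in K$ and $s'_n\ge s_n$ for $n\notin K$. Then no linear functional separates $s$ from the compact convex set ${\cal S}$. For $|K|=3$ use Proposition \ref{prop:radius}, for $|K|=2$ use Lemma \ref{lem:sharp}, and for $K=\emptyset$ take a tensor of rank one.

There remains the case $K=\{3\}$, up to symmetry. Put $b_k=\max\{s_k-s_3,0\}$. By (a),
$$
b_1\le(p_2-1)s_3,\qquad b_2\le(p_1-1)s_3,\qquad s_3+b_1+b_2\le1\le p_3s_3.
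$$
Place $\sqrt{s_3}$ at position $(1,1,1)$. Cut each $b_k$ into pieces of size $s_3$, the last possibly smaller. Place the square root of the $i$-th piece at $(1,i+1,i+1)$ for $k=1$, and at $(i+1,1,p_3+1-i)$ for $k=2$. The rows of $W_{(3)}$ have disjoint supports and squared norms at most $s_3$. The first slices in modes $1$ and $2$ have squared norms at least $s_1$ and $s_2$.

Condition (a) also gives $s_3\min\{p_3,p_1p_2\}\ge1$. We can therefore raise the squared singular values of $W_{(3)}$, keeping them at most $s_3$, until they sum to one. This does not decrease $W_{(1)}W_{(1)}^*$ or $W_{(2)}W_{(2)}^*$, and so it yields $s'$.
\end{proof}

Several ingredients above have precedents. Orthogonal complements are used for uniform spectra in \cite{BRV} and for fusion frames in \cite{CFMWZ}. Deriving spectral inequalities from flags, and certifying the flags by a surjective differential, follows \cite{Klyachko,Ressayre,VW}. The proof of Lemma \ref{lem:sharp} imitates the shortest augmenting path method for weighted matchings.

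\section{Examples}
\label{sec:ex}

For cubical formats, Algorithm \ref{alg:1} has no output and Proposition \ref{prop:main} reduces to the theorem of \cite{DSD}. The format $p\times p\times(p+1)$ used in \cite{RP} is flat, but (a) is not sufficient there. The algorithm adds
$$
1+s_1\le(p-1)s_2+(p+1)s_3,\qquad 1+s_2\le(p-1)s_1+(p+1)s_3.
$$

The following skew formats are successive stages above $(2,3,1)$.
\begin{center}
\small
\begin{tabular}{c|ccc|c}
format&$f_1$&$f_2$&$f_3$&$L$\\\hline
$(2,3,5)$&$2$&$z^{-1}+2$&$3+2z$&$1$\\
$(13,3,5)$&$3z^{-1}+6+4z$&$2+z$&$2z^{-1}+3$&$2$\\
$(13,62,5)$&$4z^{-1}+6+3z$&$6z^{-2}+20z^{-1}+24+12z$&$3+2z$&$3$
\end{tabular}
\end{center}
For $(2,3,5)$, the set ${\cal S}$ is given by (a) together with
$$
1\le s_2+3s_3,\qquad 1+s_1\le2s_2+4s_3.
$$
The largest total entropy is $\log(16+8\sqrt3)$, slightly below $\log30$. For $(13,62,5)$, condition (b) reads $14s_1+82s_2+3s_3\ge3$, and the uniform spectra miss it by $1/2015$.

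\section{Conclusion}
\label{sec:con}

We determined all feasible spectral norms of the matricizations of a third order tensor on the Euclidean sphere. At every order, we also determined all feasible upper bounds on the spectra in the sense of majorization. Two questions are not settled here. At orders above three, we describe upper bounds on the spectral norms but not their exact values. Prescribing every singular value exactly requires the whole marginal polytope, of which we have described only the points minimal for majorization.

\section*{Appendix}
\appendix

\section{The Level Polynomials}
\label{app:poly}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
The identity $f_m(1)=p_m$ is immediate. Let $\mu=\sum_m\mu_m$, which equals $e/(d+e)$ at stage $0$. Differentiating \eqref{eq:rec} gives $p_n\mu_n=J_n\gamma+\tilde p_n\tilde\mu_n$, hence
$$
p_n\mu=p_n(\mu_n-\gamma)=\tilde p_n(\gamma+\tilde\mu_n)=\tilde p_n\tilde\mu.
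$$
So $p_1\cdots p_N\mu=de$ at every stage, and $\sum_k(k-\gamma)\delta[k]=2p_n\mu=2\nu$. Put $\Gamma=\sum_k(\tau-k)g[k]=J_n(\tau-\gamma)$. The inequality in (c) says that $\Gamma\delta[\tau]\ge4de$.

We prove the remaining claims by induction. We add the claim that for three modes the squared coefficients of $f_l$ sum to at least $4$. This implies (b), since one of these three polynomials is a factor of $F_m$.

At stage $1$, let $b=\tilde p_n$ and $c=\prod_{l\ne n,n_0}p_l$, so that $d=bc$. From $p_{n_0}\le p_n<cp_{n_0}$ we get $c\ge2$. Then
$$
g=c^2b+cez,\qquad f_n=(c^2-1)b+cez,\qquad\delta=(c^2-2)b+cez.
$$
Thus (a) holds and $\Gamma\delta[\tau]=c^2de\ge4de$. The three modes are $n$, $n_0$ and any other mode of size at least $2$.

Now pass from a stage $j\ge1$ to the next, whose objects we mark with a hat. Let $m=n_{j+1}$ and $F=F_m$. Then $g=f_m^\vee F^\vee$, $\hat g=f_nF$ and $\hat f_m=\hat g-f_m^\vee$. By (b),
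$$
\hat\delta=f_nF-2f_m^\vee=\tfrac12\delta F+\tfrac12f_m^\vee(FF^\vee-4)\ge\tfrac12\delta F.
$$
Since $\delta F$ and $\hat g$ are supported on the same interval, (a) follows. Also $\hat f_m\ge f_m^\vee$, which preserves the claim on three modes.

Finally, $\hat g\ge gF/2$ and $F(1)\ge2$, so $\hat\Gamma\ge\Gamma F(1)/2\ge\Gamma$. If $F$ has a single term, the last display gives $\hat\delta[\hat\tau]\ge\delta[\tau]$. Otherwise $\hat\tau$ exceeds the largest exponent of $f_m^\vee$, and $\hat\delta[\hat\tau]=\hat g[\hat\tau]\ge f_n[\tau]\ge\delta[\tau]$. This proves (c).
\end{proof}

\section{Two Lemmas on Stable Modules}
\label{app:mod}

The first lemma is a familiar gluing argument; compare \cite{Weist}.

\begin{lemma}
\label{lem:farey}
Let $X,Y$ be stable modules whose dimension vectors form a basis of $\Z^2$, with $X$ of larger slope. Then every nonsplit extension $Z$ with submodule $Y$ and quotient $X$ is stable.
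\end{lemma}

\begin{proof}
Otherwise $Z$ has a proper stable submodule $Z'$ whose slope is at least that of $Z$. It is not contained in $Y$, so it maps nontrivially to $X$, and its slope is at most that of $X$. The vectors $\dim Z$ and $\dim X$ form a basis of $\Z^2$. Hence $\dim Z'=i\dim Z+j\dim X$ with integers $i,j\ge0$, and $i=0$ because $Z'$ is proper. The map $Z'\to X$ is then an isomorphism, which splits the extension.
\end{proof}

The second is an operator version of the Mendelsohn--Dulmage theorem on matchings. Its proof adapts operator scaling \cite{Gurvits}.

\begin{lemma}
\label{lem:scale}
Let $Z$ be a stable graded module with $r\ge1$ rows and $c\ge1$ columns which has a tight scaling. If $cy\ge rx$ it has a row-full scaling, and if $cy\le rx$ it has a column-full one.
\end{lemma}

\begin{proof}
The two cases differ by exchanging rows and columns, so let $cy\ge rx$. By King's theorem \cite{King}, the ${\rm SL}_r\times{\rm SL}_c$ orbit of a stable module is bounded away from zero. Therefore
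$$
\Phi=\frac1r\log|\det G_1|^2+\frac1c\log|\det G_2|^2
$$
is bounded above as long as $G_1ZG_2$ stays bounded.

Fix $\varepsilon>0$. Since a tight scaling exists, we can choose invertible $G_1,G_2$ which preserve levels, such that $P\preceq xI$, $Q\preceq yI$ and $Q\succeq(1-\varepsilon)yI$ on levels $\ge1$. By stability, $P$ is invertible. We alternate two operations.
\begin{itemize}
\item Multiply on the left by $(xP^{-1})^{1/2}$. This makes $P=xI$ and does not decrease $Q$.
\item Multiply on the right by $\max\{1,Q/y\}^{-1/2}$, defined through the eigenvalues. This replaces $Q$ by $\min\{Q,y\}$ and does not increase $P$.
\end{itemize}
Both preserve the levels and the lower bound on $Q$.

Let $\Delta=rx-{\rm tr}\,P$ after a right multiplication. This is the amount removed from ${\rm tr}\,Q$, so that operation lowered $\Phi$ by at most $\Delta/(cy)$. Since $-\log(1-u)\ge u+u^2/2$ on $[0,1)$, the next left multiplication raises $\Phi$ by at least $\Delta/(rx)+\Delta^2/(2r^2x^2)$. The net gain is at least $\Delta^2/(2r^2x^2)$. All the tuples have squared norm at most $rx$, so $\Phi$ is bounded above and $\Delta\to0$. Taking a limit point, and then a limit point as $\varepsilon\to0$, gives a row-full scaling.
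\end{proof}

\end{document}
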